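# Smooth depth contours allow a support of Hausdorff dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distribution with smooth Tukey depth contours need not have a density. We ask how singular it can be, assuming contiguous support and no mass on hyperplanes. For every $d\ge4$ we construct such a distribution on $\mathbb R^d$ whose contours are all nearly spherical and whose support has Hausdorff dimension three. This is optimal when the innermost contours, after rescaling, have support functions bounded in $C^2$. With $C^m$, $m\ge2$, in place of $C^2$, the least dimension is exactly $\min(d-1,2m-1)$. If the contours are only assumed to have no corners, we prove the lower bound one, and the lower bound two for centrally symmetric distributions with $d\ge3$.

*AMS subject classifications:* primary 62H05; secondary 28A78, 52A20

*Keywords:* Halfspace depth; Smooth contour; Singular distribution; Hausdorff dimension

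## 1. Introduction

On the real line, the contours of Tukey's depth [15] are intervals, and their shape reveals nothing about the regularity of the distribution. In higher dimensions their shape is informative. Kong and Zuo [5] proved that a distribution with smooth contours, contiguous support and no mass on hyperplanes is determined by its depth, whereas Nagy [9] showed that a general distribution is not. Nagy, Schütt and Werner [10] related smooth contours to floating bodies and surveyed the known examples. Kong and Zuo also remarked that their hypotheses do not imply absolute continuity. The uniform distribution on a sphere in $\mathbb R^d$ shows this, but its support still has dimension $d-1$. We know of no earlier example of smaller dimension, and of no earlier lower bound.

We ask how small the support can be. It turns out that Hausdorff dimension three is enough, however large $d$ is. Under a uniform curvature condition on the contours near the median, the least dimension is $\min(d-1,3)$. Each further uniformly controlled derivative raises it by two, until $d-1$ is reached. Without the curvature condition we obtain weaker lower bounds, which are sharp in the plane and for centrally symmetric distributions in $\mathbb R^3$. The examples come from repeated random sampling. The main lower bounds come from averaging the logarithm of the directional quantiles over the depth level.

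## 2. Definitions and notation

Let $X$ have distribution $P$ on $\mathbb R^d$, $d\ge2$. The Tukey depth and its contours are
$$d(x,P)=\inf_{u\in\mathbb S^{d-1}}\mathbb P[u^TX\ge u^Tx],\qquad D(p)=\{x:d(x,P)\ge p\}.$$
As in [5], $\Delta(P)=0$ means that all hyperplanes are null. The support is *contiguous* if no null slab with nonempty interior has mass on both sides. A compact convex set is *smooth* if it has interior points and exactly one supporting hyperplane at each boundary point. We write $\mathcal S_d$ for the class of distributions with $\Delta(P)=0$, contiguous support, and $D(p)$ smooth for all $p\in(0,1/2)$. Hausdorff measure and dimension are denoted by $\mathcal H^s$ and $\dim$.

Suppose that $\Delta(P)=0$ and the support is contiguous. For $u\ne0$ and $0<p<1$ there is then a unique number $q_p(u)$ with $\mathbb P[u^TX\ge q_p(u)]=p$. It is continuous in $(p,u)$, positively homogeneous in $u$ and strictly decreasing in $p$. Also $q_{1-p}(u)=-q_p(-u)$, and (see [4])
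$$D(p)=\{x:u^Tx\le q_p(u)\text{ for all }u\in\mathbb S^{d-1}\}.\tag{2.1}$$

If $P\in\mathcal S_d$ and $p<1/2$, then $q_p$ is the support function of $D(p)$. This is the smooth case of the retrieval theorem in [5]. Indeed, let $y$ maximize $u^Ty$ over $D(p)$. Some constraint in (2.1) is active at $y$, and smoothness forces its direction to be $u$.

The nested compact sets $D(p)$, $p<1/2$, have a common point $\mu_T$, which satisfies $u^T\mu_T\le q_{1/2}(u)$. Both sides are odd in $u$, so equality holds. This point is the Tukey median, and we always place it at the origin. Then $q_{1/2}=0$, $q_p>0$ for $p<1/2$, and $D(p)$ shrinks to $\{0\}$ as $p\uparrow1/2$.

For an integer $m\ge2$, we call $P\in\mathcal S_d$ *$m$-regular* if there are $p_0\in(0,1/2)$ and $C<\infty$ such that $q_p\in C^m(\mathbb S^{d-1})$ and
$$\|q_p\|_{C^m(\mathbb S^{d-1})}\le C\min_{\mathbb S^{d-1}}q_p\qquad\text{for }p_0\le p<1/2.\tag{2.2}$$
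For $m=2$, the inequality says that the principal radii of curvature of $\partial D(p)$ are at most a constant times the distance from $\partial D(p)$ to the median. The elliptically symmetric members of $\mathcal S_d$ are $m$-regular for every $m$.

## 3. Existence theorem and dimension theorem

The first theorem produces distributions with small support whose contours are almost round at every level.

**Theorem 3.1.** *Let $d\ge2$ and $m\ge2$ be integers and let $\varepsilon>0$. There is a centrally symmetric $P\in\mathcal S_d$ such that*

1. *the support of $P$ has Hausdorff dimension at most $2m-1$;*
2. *for every $p\in(0,1/2)$ there is $r_p>0$ with $\|q_p/r_p-1\|_{C^m(\mathbb S^{d-1})}\le\varepsilon$;*
3. *$|d(x,P)-d(x,N(0,I))|\le\varepsilon$ for all $x\in\mathbb R^d$.*

Thus a distribution on a closed three-dimensional subset of $\mathbb R^{100}$ can have nearly the normal depth function, while each of its contours is smooth with nearly constant curvature. By [5], it is determined by those contours.

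Singular measures all of whose projections have densities are familiar in fractal geometry. Shmerkin and Suomala [14] constructed random ones with Hölder continuous projected densities, and Algom, Rodriguez Hertz and Wang [1] gave self-similar examples. Our sampling scheme is in the spirit of [14] and of Körner [6]. Regular projections alone do not give smooth contours, however. The function $q_p$ must be convex at every level, including the levels where $D(p)$ collapses to a point. We achieve this by placing a small amount of extra mass near the median.

The second theorem limits how singular a distribution with smooth contours can be.

**Theorem 3.2.** *Let $X$ have distribution $P\in\mathcal S_d$ with median $0$, and let $A\subset\mathbb R^d$ be a Borel set.*

*(a) If $\mathcal H^1(A)=0$, then $P(A)=0$.*

*(b) If $d\ge3$, $P$ is centrally symmetric and $\dim A<2$, then $P(A)=0$.*

*(c) Let $P$ be $m$-regular, let $k=\min(d,2m)$, and let $X'$ consist of the first $k$ coordinates of $X$. Then $X'/|X'|$ has a density on $\mathbb S^{k-1}$. In particular, $\mathcal H^{k-1}(A)=0$ implies $P(A)=0$.*

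The exchange of two dimensions for one derivative also appears in the Sobolev estimates for projected densities of Peres and Schlag [12]. Here no regularity of $q_p(u)$ in $p$ is assumed, so we work with logarithmic moments instead. Lisitskii [7] and Koldobsky [3] used logarithmic representations for distributions whose projections all agree up to scale. Part (b) also uses a theorem of Kalton, Koldobsky, Yaskin and Yaskina [2].

**Corollary 3.1.** *For $d\ge2$ and $m\ge2$, the least Hausdorff dimension of the support of an $m$-regular distribution in $\mathcal S_d$ is*
$$\min(d-1,\;2m-1).$$

The lower bound is Theorem 3.2(c). It is attained by the uniform distribution on $\mathbb S^{d-1}$ if $d\le2m$, and by the distribution of Theorem 3.1 with $\varepsilon<1$ otherwise.

Parts (a) and (b) show that the sphere remains extremal without (2.2) in all of $\mathcal S_2$, and among the centrally symmetric members of $\mathcal S_3$. We have not determined whether (2.2) with $m=2$ can be dropped in general. Without it, our results place the infimum between two and three for centrally symmetric distributions with $d\ge4$. Without symmetry as well, we have only the lower bound one.

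## Appendix. Proofs of the theorems

### A.1. Proof of Theorem 3.1

We identify densities with measures. For a finite signed measure $\nu$ and $u\neq0$, put $S\nu(u)=\nu\{x:|u^Tx|\le1\}$. When $S\nu\in C^m(\mathbb R^d\setminus\{0\})$, define
$$[\nu](u)=\log^2(e+|u|)\max_{|\alpha|\le m}|u|^{|\alpha|}\,|\partial^\alpha S\nu(u)|,\qquad \|\nu\|_*=\sup_{u\ne0}\,[\nu](u).$$

Let $g$ be a $C^\infty$ function supported in the ball $B(0,R)$. Write $u=\omega/t$ with $|\omega|=1$ and $t>0$, and let $j=|\alpha|\le m$. Then
$$|u|^j\partial^\alpha Sg(u)=(-1)^j\int_{|\omega^Tx|\le t}(\omega^T\nabla)^j\big(x^\alpha g(x)\big)\,dx=:T_\alpha g(\omega,t).\tag{A.1}$$
To see this, replace the indicator of $[-1,1]$ in the definition of $Sg$ by a smooth function, differentiate in $u$, integrate by parts in $x$, and pass to the limit.

The function $T_\alpha g$ vanishes at $t=0$, is constant in $t\ge R$, and is Lipschitz in $(\omega,t)$ with constant $C_R\|g\|_{C^m}$. In particular,
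$$\|g\|_*\le C_R\|g\|_{C^m}.\tag{A.2}$$

**Lemma A.1.** *Let $V$ be bounded and open, let $g\in C_c^\infty(V)$ be even and nonnegative, and let $s>2m-1$ and $\eta>0$. There is an even nonnegative $\tilde g\in C_c^\infty(V)$ with $\int\tilde g=\int g$ and $\|\tilde g-g\|_*<\eta$, whose support is covered by finitely many open balls with radii satisfying $\sum r_i^s<\eta$.*

*Proof.* We may assume that $\int g=1$ and $V\subset B(0,R)$. Fix $\kappa\in(0,1)$ with $2m-1+3\kappa<s$. Let $\phi$ be an even $C^\infty$ probability density supported in the unit ball, and put
$$\phi_\delta(x)=\delta^{-d}\phi(x/\delta),\qquad g_y(x)=\tfrac12\big(\phi_\delta(x-y)+\phi_\delta(x+y)\big).$$
Draw $M=\lceil\delta^{-(2m-1+3\kappa)}\rceil$ independent points $y_i$ from $g$, and set $\tilde g=M^{-1}\sum_i g_{y_i}$. Constants below do not depend on $\delta$.

For small $\delta$, the support of $\tilde g$ lies in $V$. It is covered by $2M$ open balls of radius $2\delta$, and $M\delta^s\to0$. The mean of $\tilde g$ is $g*\phi_\delta$, and $\|g*\phi_\delta-g\|_*\to0$ by (A.2). It remains to bound $h=\tilde g-g*\phi_\delta$.

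By (A.1), $|T_\alpha g_y(\omega,t)|\le C\delta^{-j}$. If $j\ge1$, this quantity vanishes unless $\big||\omega^Ty|-t\big|\le\delta$, because a bump lying wholly inside or outside the slab contributes zero. That event has probability at most $C\delta$, since $g$ is bounded and compactly supported. Hence, for every $|\alpha|\le m$, the variables $T_\alpha g_{y_i}(\omega,t)$ are bounded by $C\delta^{-m}$ and have variance at most $C\delta^{1-2m}$. Bernstein's inequality gives
$$\mathbb P\big[|T_\alpha h(\omega,t)|>\delta^\kappa\big]\le2\exp\big(-cM\delta^{2\kappa+2m-1}\big)\le2\exp(-c\delta^{-\kappa}).$$

Each $T_\alpha h$ is Lipschitz with constant $C\delta^{-d-m}$. Take a $\delta^{d+m+1}$-net of $\mathbb S^{d-1}\times[0,R]$ whose cardinality is polynomial in $1/\delta$. A union bound shows that, for small $\delta$, some sample satisfies $|T_\alpha h|\le\delta^\kappa$ on the net for all $|\alpha|\le m$. For this sample,
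$$|T_\alpha h(\omega,t)|\le\min\big(2\delta^\kappa,\;C\delta^{-d-m}t\big)\qquad\text{for all }\omega,\ t.$$
Use the first bound for $t\ge\delta^{d+m+1}$ and the second otherwise. This gives $\|h\|_*\le C\delta^\kappa\log^2(1/\delta)$, which tends to zero. ∎

**Lemma A.2.** *Let $V$, $g$ and $\eta$ be as in Lemma A.1. There is an even nonnegative measure $\nu$ of mass $\int g$ that vanishes on hyperplanes, satisfies $\|\nu-g\|_*\le\eta$, and is supported on a compact set $K\subset V$ with $\dim K\le2m-1$.*

*Proof.* Put $g_0=g$ and $V_0=V$. Repeated use of Lemma A.1 gives open sets $V_n$ with $\overline{V_n}\subset V_{n-1}$, and even nonnegative $g_n\in C_c^\infty(V_n)$ of mass $\int g$, with two properties:

- $\|g_n-g_{n-1}\|_*<2^{-n}\eta$;
- $\overline{V_n}$ is covered by balls with $\sum r_i^{2m-1+1/n}<2^{-n}$.

The set $K=\bigcap_n\overline{V_n}$ has dimension at most $2m-1$. It supports a weak subsequential limit $\nu$ of the $g_n$.

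The functions $Sg_n$ converge locally in $C^m$ to a function $G$, and $G(u)\to0$ as $|u|\to\infty$ because the norms $\|g_n\|_*$ are bounded. For $\lambda>1$, the portmanteau theorem gives
$$G(\lambda u)\le\nu\{|u^Tx|<1\}\le S\nu(u)\le G(u/\lambda).$$
Letting $\lambda\downarrow1$ shows that $S\nu=G$ and that hyperplanes missing the origin are null. Hyperplanes through the origin are null because $G(\lambda u)\to0$ as $\lambda\to\infty$. Summing the increments gives $\|\nu-g\|_*\le\eta$. ∎

*The reference distribution.* We may assume that $\varepsilon$ is small. Let $P_0$ be the law of $e^{-\zeta}Z$, where $Z\sim N(0,I)$ and $\zeta$ is independent of $Z$. Here $\zeta=0$ with probability $1-\varepsilon/2$, and otherwise $\zeta$ has density $(1+t)^{-2}$ on $(0,\infty)$. The density of $P_0$ is radial, and it is $C^\infty$ away from the origin.

For unit $\omega$, put $\Phi(s)=SP_0(e^s\omega)$. Then $w=-\Phi'$ is the density of $\zeta-\log|Z_1|$. The density of $-\log|Z_1|$ is $\sqrt{2/\pi}\exp(-s-e^{-2s}/2)$, which is positive and is $O(e^{-|s|})$ together with all its derivatives. Therefore
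$$|w^{(j)}(s)|\le\frac{C}{(1+|s|)^2}\quad(j\le m,\ s\in\mathbb R),\qquad w(s)\ge\frac{c_n}{(1+|s|)^2}\quad(s\ge-n).\tag{A.3}$$
Here and below, the positive constants $c_n$ and $C_n$ depend only on $n,d,m,\varepsilon$.

*The singular distribution.* Let $\eta_1\ge\eta_2\ge\cdots>0$ be numbers to be chosen. A radial partition of unity gives $P_0=\sum_{i\in\mathbb Z}f_i$, where $f_i\ge0$ is radial, $C^\infty$, and compactly supported in the shell $\{e^{i-1}<|x|<e^{i+1}\}$. Lemma A.2 replaces $f_i$ by a measure $\nu_i$ in the same shell with
$$\|\nu_i-f_i\|_*\le2^{-|i|-2}\eta_{|i|+3}.$$
Put $P=\sum_i\nu_i$. This is a symmetric probability measure with $\Delta(P)=0$. Its support lies in the closed set $\{0\}\cup\bigcup_i\operatorname{supp}\nu_i$, so assertion 1 holds.

The measures $\nu_i$ and $f_i$ have equal mass, so $S(\nu_i-f_i)(u)=0$ for $|u|\le e^{-i-1}$. Hence only indices $i>n-3$ contribute when $|u|<e^{2-n}$. Summing over $i$ gives
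$$\|P-P_0\|_*\le\eta_1,\qquad [P-P_0](u)\le\eta_n\quad\text{if }|u|<e^{2-n}.\tag{A.4}$$

*Its contours.* Fix $s_0\in\mathbb R$, and let $n$ be the least positive integer with $s_0\ge-n$. By (A.4), $[P-P_0](u)\le\eta_n$ whenever $|u|\le e^{s_0+1}$. On $[-1,1]\times\mathbb S^{d-1}$ define
$$J(r,\omega)=\frac{SP(e^{s_0+r}\omega)-\Phi(s_0)}{w(s_0)},\qquad J_0(r)=\frac{\Phi(s_0+r)-\Phi(s_0)}{w(s_0)}.$$
By (A.3) and the logarithmic weight in the definition of $[\,\cdot\,]$,
$$J_0(0)=0,\qquad J_0'\le-c_n,\qquad\|J_0\|_{C^m}\le C_n,\qquad\|J-J_0\|_{C^m}\le C_n\eta_n.$$

If $\eta_n$ is small, then $\partial_rJ\le-c_n/2$, and $J(\cdot,\omega)$ has a unique zero $r(\omega)$, with $|r(\omega)|\le C_n\eta_n$. By the implicit function theorem, $r\in C^m$ and $\nabla r=-\nabla_\omega J/\partial_rJ$. On differentiating this formula, every term contains a derivative of $J$ involving $\omega$, and such derivatives are bounded by $C_n\eta_n$. Thus $\|r\|_{C^m}\le C_n\eta_n$. Choose each $\eta_n\le\varepsilon$ small enough for these conclusions and for $\|e^{-r}-1\|_{C^m}\le\varepsilon$.

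Since $s_0$ was arbitrary, $s\mapsto SP(e^s\omega)$ is strictly decreasing. By symmetry, every open slab has positive mass, so the support is contiguous. For $p=(1-\Phi(s_0))/2$, the equation $J=0$ says that
$$q_p(\omega)=e^{-s_0}e^{-r(\omega)}.$$
Every $p\in(0,1/2)$ arises in this way, so assertion 2 holds.

For small $\varepsilon$, assertion 2 makes the Hessian of the homogeneous function $q_p$ at $u$ positive definite on $u^\perp$. Hence $q_p$ is convex, and by (2.1) it is the support function of $D(p)$. This set contains a ball about the origin. Two distinct outer unit normals at one boundary point would make $q_p$ linear on the segment joining them, which the Hessian excludes. Therefore $P\in\mathcal S_d$.

Finally, symmetry and (A.4) give $|P(H)-P_0(H)|\le\varepsilon/2$ for every halfspace $H$. Also $P_0(H)$ is within $\varepsilon/2$ of the standard normal probability of $H$. This proves assertion 3. ∎

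### A.2. Proof of Theorem 3.2

We repeatedly use the fact that $q_U(u)$ has the law of $u^TX$ when $U$ is uniform on $(0,1)$.

*Part (a).* Fix $0<r<R$. Choose $p_1<1/2$ with $D(p_1)\subset B(0,r/4)$, and put $a=\min_{\mathbb S^{d-1}}q_{p_1}\in(0,r/4]$. For $p\in[p_1,1-p_1]$ the function $q_p$ is Lipschitz with constant $r/4$. For all other $p$, we have $|q_p|\ge a$ on the sphere.

Let $r\le|x|\le R$ and $\delta<a/2$. Choose a unit vector $v\perp x$, and put $u_\theta=v\cos\theta+(x/|x|)\sin\theta$ for $0\le\theta\le a/(2R)$. For every such $\theta$,
$$P(B(x,\delta))\le\int_0^1\mathbf 1\big\{|u_\theta^Tx-q_p(u_\theta)|\le\delta\big\}\,dp.$$
Since $0\le u_\theta^Tx\le a/2$, only $p\in[p_1,1-p_1]$ contribute. For these $p$, the function $u_\theta^Tx-q_p(u_\theta)$ increases in $\theta$ at rate at least $r/4$. The indicator is therefore nonzero on a set of $\theta$ of length at most $8\delta/r$. Averaging over $\theta$ gives $P(B(x,\delta))\le16R\delta/(ar)$.

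It follows that $\mathcal H^1$-null subsets of $\{r\le|x|\le R\}$ are $P$-null. As $r$ and $R$ are arbitrary and $P\{0\}=0$, part (a) follows.

*Two identities.* Let $2\le k\le d$. Write $X'$ for the first $k$ coordinates of $X$, and $\sigma$ for the law of $X'/|X'|$. We restrict $q_p$ to $\mathbb R^k$, and $du$ denotes surface measure on $\mathbb S^{k-1}$. Let $Y$ be a spherical harmonic of even degree $\ell\ge2$.

The kernel $|u^T\theta|^a$, $a>-1$, acts on $Y$ with multiplier
$$2\pi^{(k-1)/2}(-1)^{\ell/2}\,\frac{\Gamma(\frac{a+1}2)\,\Gamma(\frac{\ell-a}2)}{\Gamma(-\frac a2)\,\Gamma(\frac{\ell+k+a}2)};$$
see [11,13]. Differentiating at $a=0$ gives
$$\int\log|u^T\theta|\,Y(u)\,du=\lambda_\ell Y(\theta),\qquad|\lambda_\ell|=\frac{\pi^{k/2}\,\Gamma(\ell/2)}{\Gamma((\ell+k)/2)}\asymp\ell^{-k/2}.\tag{A.5}$$

In case (b), put $\Psi(s)=s$. In case (c), choose a $C^\infty$ function $\Psi$ that equals $s$ for $s$ near $-\infty$ and vanishes for $s\ge\log\min_{\mathbb S^{d-1}}q_{p_0}$. In both cases we claim that
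$$\mathbb E\int\Psi(\log|u^TX'|)\,Y(u)\,du=2\int_0^{1/2}\!\!\int\Psi(\log q_p(u))\,Y(u)\,du\,dp.\tag{A.6}$$

For the bounded functions $\Psi_n(s)=\Psi(\max(-n,\min(s,n)))$, this follows from Fubini's theorem, the relation $q_{1-p}(u)=-q_p(-u)$ and the evenness of $Y$. The $\Psi_n$ have a common Lipschitz constant, and $\int Y\,du=0$. The two inner integrals are therefore bounded in absolute value by
$$C\int\big|\log|u_1|\big|\,du\qquad\text{and}\qquad C\int\log\frac{\bar q_p}{q_p(u)}\,du,$$
where $\bar q_p=\max_{\mathbb S^{k-1}}q_p$. The first bound is finite. In case (b), the second is bounded in $p$, because symmetry gives $q_p(u)\ge\bar q_p|u^Tv_p|$ for some unit vector $v_p$. In case (c), it is bounded for $p\ge p_0$ by (2.2), while for $p<p_0$ and large $n$ the inner integral is zero. Dominated convergence proves (A.6).

The map $x\mapsto x'/|x'|$ is locally Lipschitz outside the $P$-null set $\{x'=0\}$. It thus suffices to show that $\sigma$ vanishes on sets of dimension less than two in case (b), and that it has a density in case (c).

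*Part (b).* Take $k=3$. For $p<1/2$, the function $q_p$ is a norm on $\mathbb R^3$. By [2, Definition 2.1 and Corollary 4.3], every norm on $\mathbb R^3$ has a representation
$$\log\|u\|=c+\int_{\mathbb S^2}\log|u^T\theta|\,d\mu(\theta)$$
with a probability measure $\mu$, which we may take to be even. Call it $\sigma_p$ for the norm $q_p$. By (A.5), $\int Y\log q_p\,du=\lambda_\ell\int Y\,d\sigma_p$. Thus $\sigma_p$ is unique and weakly continuous in $p$. Comparing harmonic coefficients in (A.6) gives
$$\sigma=2\int_0^{1/2}\sigma_p\,dp.$$
It remains to show that each $\sigma_p$ vanishes on sets of dimension less than two.

Fix $p$. Let $f=\log q_p$, with harmonic components $f_\ell$, and let $\mathcal L$ be the Laplace–Beltrami operator on $\mathbb S^2$. The function $f$ is Lipschitz, so $\|f-e^{t\mathcal L}f\|_\infty\le C\sqrt t$. Convexity gives $(\mathcal L+2)q_p\ge0$, and hence $\mathcal Lf\ge-2-|\nabla f|^2$, in the sense of distributions. So $\mathcal Lf$ is a finite signed measure, and
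$$\sum_\ell\ell(\ell+1)\big(1-e^{-t\ell(\ell+1)}\big)\|f_\ell\|_2^2=-\int\big(f-e^{t\mathcal L}f\big)\,d(\mathcal Lf)\le C\sqrt t.$$
The equality is justified by applying $e^{\tau\mathcal L}$ to the integrand and letting $\tau\downarrow0$. Taking $t=n^{-2}$ yields $\sum_{n\le\ell<2n}\|f_\ell\|_2^2\le Cn^{-3}$.

By (A.5), the harmonic components of $\sigma_p$ therefore satisfy $\sum_{n\le\ell<2n}\|(\sigma_p)_\ell\|_2^2\le C$. The Poisson kernel with parameter $1-\delta$ is positive, and it is at least $c\delta^{-2}$ at pairs of points within distance $\delta$. Hence, for $\delta\le1/2$,
$$(\sigma_p\times\sigma_p)\{|\theta-\theta'|\le\delta\}\le C\delta^2\sum_\ell(1-\delta)^\ell\|(\sigma_p)_\ell\|_2^2\le C\delta^2\log(1/\delta).$$
Thus $\iint|\theta-\theta'|^{-s}\,d\sigma_p\,d\sigma_p<\infty$ for all $s<2$. A measure for which this energy is finite vanishes on sets of dimension less than $s$ [8, Chapter 8]. This proves (b).

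*Part (c).* Take $k=\min(d,2m)$. We first show that replacing the logarithm by $\psi(t)=\Psi(\log|t|)$ changes $\sigma$ only by an absolutely continuous term.

The function $\psi$ is even, integrable and compactly supported, so $\hat\psi$ is even and entire. The function $\chi(t)=\log|t|-\psi(t)$ is $C^\infty$ and equals $\log|t|$ for large $|t|$. Hence $\hat\chi$ and all its derivatives decrease rapidly at infinity. Away from zero, the Fourier transform of $\log|t|$ is $-\pi/|\xi|$. Define
$$\beta(\xi)=-\frac{|\xi|}{\pi}\hat\chi(|\xi|)=1+\frac{|\xi|}{\pi}\hat\psi(|\xi|),\qquad\xi\in\mathbb R^k.$$
This function has the form $\beta_1(\xi)+|\xi|\beta_2(\xi)$ with Schwartz functions $\beta_1,\beta_2$. It is therefore the Fourier transform of a real radial function $b$ with $|b(z)|\le C(1+|z|)^{-k-1}$.

Let $b_1$ be the one-dimensional marginal of $b$. The functions $\chi$ and $b_1*\log|\cdot|$ have the same Fourier transform away from zero. Their difference is thus a polynomial of at most logarithmic growth, that is, a constant $c$. So, for unit $u$,
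$$\psi(u^Tx)=\log|u^Tx|-\int\log|u^T(x+z)|\,b(z)\,dz-c.$$

Convolve the law of $X'$ with $b$, and let $\sigma'$ be the image of the result under $x\mapsto x/|x|$. Since $b$ is integrable, $\sigma'$ is a finite absolutely continuous signed measure on $\mathbb S^{k-1}$. By (A.5) and (A.6),
$$\lambda_\ell\int Y\,d(\sigma-\sigma')=\int FY\,du,\qquad F=2\int_0^{1/2}\big(\Psi(\log q_p)-\Psi(\log\bar q_p)\big)\,dp.$$

The last integrand vanishes for $p\le p_0$. For $p>p_0$ it is bounded in $C^m(\mathbb S^{k-1})$, by (2.2) and the boundedness of the derivatives of $\Psi$. Minkowski's inequality gives $\sum_\ell\ell^{2m}\|F_\ell\|_2^2<\infty$. Since $\lambda_\ell^{-2}\le C\ell^k\le C\ell^{2m}$, the even part of $\sigma-\sigma'$ has a density in $L^2$.

The even part of $\sigma$ is therefore absolutely continuous. The nonnegative measure $\sigma$ is at most twice its even part, so it is absolutely continuous as well. ∎
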